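# TOTAL POSITIVITY AND SIMPLE STRUCTURE IN MULTIDIMENSIONAL MONOTONE LATENT VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellis and Junker (1997) characterized the infinite item sequences that measure one latent trait monotonically. We give a characterization for any number $d$ of traits and arbitrary real-valued items. The model requires that the items be conditionally independent given the traits, that items and traits be jointly totally positive (MTP2), and that the traits be estimable uniformly from all tails of the sequence. Three manifest conditions are *necessary and sufficient*: the items are MTP2, their conditional covariances vanish uniformly, and among any $d+1$ pass-fail classifications by long homogeneous subtests, two are nested. If all combinations of trait levels occur, the traits are unique up to relabeling and increasing transformations.

The model assumes no loading pattern, but it forces *simple structure*. The expected cross-loadings, summed over the whole infinite sequence, are at most $(d-1)/2$. For items sampled from a domain that satisfies any conditionally independent model, MTP2 is equivalent to exact simple structure with totally positive traits. We also show that MTP2 and asymptotic specific objectivity together force unidimensionality for binary items, and we prove a related bound for finite tests.

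## 1. Introduction

Let $\mathbf X=(X_1,X_2,\ldots)$ be an infinite universe of manifest variables, called items. The monotone latent variable (LV) model postulates a real variable $\Theta$ given which the items are independent and in which each is stochastically increasing. Holland and Rosenbaum (1986) proved that this model implies conditional association. Ellis and Junker (1997; Junker & Ellis, 1997), extending Junker (1993), found the converse: the model holds with a tail-measurable $\Theta$ exactly when $\mathbf X$ is conditionally associated and has vanishing conditional dependence.

Many item universes measure several traits. For these, three questions remain. Which manifest conditions guarantee that $d$ traits exist? What determines $d$? What singles out particular traits, rather than a rotation of them? Ellis and Junker raised the question of dimension, and observed that conditional independence and tail-measurability do not separate one dimension from several. Monotonicity helps only for $d=1$. Any model with a real latent variable $U$ becomes monotone in $(\Theta_1,\Theta_2)=(U,-U)$ if its response functions are set to 0 below the line $\theta_1+\theta_2=0$ and to 1 above it.

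Our answers are based on *multivariate total positivity of order two* (MTP2). For binary items whose response patterns all have positive probability, MTP2 says that any two items have nonnegative covariance given any response pattern on other items. Conditional association also allows conditioning on arbitrary functions of that pattern. MTP2 has therefore been used as a partial test of the unidimensional model (Bartolucci & Forcina, 2000; Ligtvoet, 2022). Ellis (2015) and Ellis and Sijtsma (2023) showed that certain multifactor models also imply it, so that it can fail to detect multidimensionality. We determine what it does detect.

We say that $\mathbf X$ satisfies the *affiliated LV model* with $\Theta=(\Theta_1,\ldots,\Theta_d)$, where $1\le d\le\infty$, if

1. $\mathbf X$ is conditionally independent given $\Theta$, and
2. $(\mathbf X,\Theta)$ is MTP2.

"Affiliation" is the term of Milgrom and Weber (1982) for MTP2. The model implies monotonicity. It contains the usual monotone models for binary items in which each item measures one of several traits, provided that the traits are MTP2. Examples are independent traits and any two positively correlated normal traits. Our main theorem is the following.

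> $\mathbf X$ satisfies the affiliated LV model with $d$ uniformly tail-measurable traits if and only if $\mathbf X$ is MTP2, has uniformly vanishing conditional covariances, and has manifest dimension at most $d$. Traits with full range are unique up to their order and strictly increasing transformations.

We then show that Thurstone's (1947) simple structure, in its strict form of one trait per item, is a consequence of these conditions. It holds up to a summable error in general, and exactly when the items are sampled from a domain.

The closest earlier results go in the other direction, from models to MTP2 (Karlin & Rinott, 1980; Holland & Rosenbaum, 1986; Ellis, 2015; Fallat et al., 2017). Allman, Rhodes, Sturmfels and Zwiernik (2015) characterized models with two latent classes by a rank condition and total positivity. Identifiability under a prescribed loading pattern was studied by Chen, Li and Zhang (2020) and Cui and Xu (2026). Stout's (1990) essential dimensionality is defined by minimizing over latent representations. We know of no earlier manifest characterization of a nonparametric monotone model with several traits.

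*Overview of the paper.* Sections 2 and 3 give the definitions. Section 4 constructs the latent structure of an arbitrary MTP2 universe, Section 5 proves the characterization, and Section 6 derives simple structure. Sections 7 and 8 treat specific objectivity and finite tests. Sections 9 and 10 contain open problems and a discussion. All lemmas are proved in Section 11.

## 2. Notation and Preliminary Concepts

All variables are defined on one probability space. Events and $\sigma$-fields are identified up to null events. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

A *step* of the item $X_i$ is an indicator $\mathbf 1[X_i>x]$ with $x$ real. In a conditionally independent model, the *true score* of a step is its conditional expectation given the latent variables. Its *response function* expresses the true score as a function of those variables.

The *threshold events* of a real variable $V$ are the events $[V>c]$ and $[V\ge c]$, together with the empty and the sure event, which are called *trivial*. The threshold events of a vector are those of its coordinates. Two events are *nested* if one contains the other. A *chain* is a family of pairwise nested events.

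A nonnegative function $p$ on a product of totally ordered sets is MTP2 if

$$p(x\vee y)\,p(x\wedge y)\ \ge\ p(x)\,p(y)\qquad\text{for all }x,y. \tag{1}$$

A family of events is MTP2 if the indicators of every finite list of them have an MTP2 probability function. A family of real variables is MTP2 if its threshold events are. Equivalently, every finite subvector has an MTP2 probability function whenever each coordinate is grouped into finitely many intervals. No densities are needed.

A finite-dimensional $\Theta$ has *full range* if no coordinate is constant and nontrivial threshold events of different coordinates are never nested. This holds if $\Theta$ has a positive density on $\mathbb R^d$ or on a box. It also holds if $\Theta$ is discrete, with nonconstant coordinates, and all combinations of trait levels occur.

## 3. Uniform Tail-measurability

The tail $\sigma$-field is $\tau(\mathbf X)=\bigcap_n\sigma(X_n,X_{n+1},\ldots)$. A tail-measurable trait can be estimated from every tail, but the required test length may grow without bound as more items are discarded. We exclude such growth.

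Let $\tau_u(\mathbf X)$ consist of the events $A$ with the following property. For every $\varepsilon>0$ there is an $m$ such that, for every $n$, some event $B$ determined by $m$ steps of the items $X_n,X_{n+1},\ldots$ satisfies $P(A\,\Delta\,B)<\varepsilon$. This class is closed under complements, finite unions and limits in probability. It is therefore a $\sigma$-field, and it is contained in $\tau(\mathbf X)$. We call $\Theta$ *uniformly tail-measurable* if $\sigma(\Theta)\subseteq\tau_u(\mathbf X)$. This holds, for example, if each trait has infinitely many two-parameter logistic items whose difficulties and log-discriminations are bounded.

The manifest counterpart involves only pairs of items. We say that $\mathbf X$ has *uniformly vanishing conditional covariances* if the following holds for all steps $U,V$ of two different items. For every $\varepsilon>0$ there is an $m$ such that, for every $n$, some steps $Z_1,\ldots,Z_m$ of the items $X_n,X_{n+1},\ldots$ satisfy

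$$E\,|\mathrm{Cov}(U,V\mid Z_1,\ldots,Z_m)|<\varepsilon .$$

## 4. Mastery Events and the Definition of Dimension

A *homogeneous subtest* is a sequence $Y_1,Y_2,\ldots$ of steps of different items such that $P[Y_k=1\mid A]$ converges for every nonnull event $A$ determined by finitely many steps. Equivalently, $Y_k$ converges weakly in $L^2$. By weak compactness, every sequence of steps of different items contains a homogeneous subtest.

We call the weak limit $W$ the *domain score* of the subtest. It is a long-run proportion correct: after the subtest is thinned, the mean of any $m$ of its steps has mean squared error at most $3/m$ for $W$ (Lemma 4).

A *mastery event* is a threshold event of a domain score, or a limit of such events in the metric $P(A\,\Delta\,B)$. The typical mastery event is the set of persons who pass a long homogeneous subtest. The family $\mathcal M$ of mastery events is defined by $\mathbf X$ alone. It is separable because $\sigma(\mathbf X)$ is countably generated.

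**Theorem 1.** If $\mathbf X$ is MTP2, then the mastery events and the threshold events of $\mathbf X$ together form an MTP2 family, and $\sigma(\mathcal M)=\tau_u(\mathbf X)$.

*Proof.* See Lemmas 5 and 7. □

No latent variable model is assumed here. The second conclusion says that whatever can be estimated uniformly in an MTP2 universe can be estimated from unweighted subtest scores.

We define the *manifest dimension* $\dim\mathbf X$ as the least $d\ge1$ such that among any $d+1$ mastery events two are nested, and as $\infty$ if there is no such $d$. Thus $\dim\mathbf X=1$ means that the mastery events form a Guttman scale.

For MTP2 universes there is an equivalent form that resembles conditional association: *in every nonnull tail event, any $d+1$ mastery events include two with nonnegative covariance.* Indeed, nested events always have nonnegative covariance. Conversely, suppose that no two of $A_0,\ldots,A_d\in\mathcal M$ are nested. The support of their indicators is closed under $\wedge$ by Theorem 1, so each event "$A_k$ and none of the others" is nonnull. Given the union of these events, all the covariances are negative.

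## 5. Characterization of the Affiliated LV Model

**Theorem 2.** Let $1\le d\le\infty$. Conditions 2.1 and 2.2 are equivalent.

1. $\mathbf X$ satisfies the affiliated LV model with a $d$-dimensional, uniformly tail-measurable $\Theta$.
2. $\mathbf X$ is MTP2, has uniformly vanishing conditional covariances, and has $\dim\mathbf X\le d$.

*Uniqueness.* If $d<\infty$, the threshold events of every $\Theta$ in 2.1 are exactly the mastery events. If one such $\Theta$ has full range, then $\dim\mathbf X=d$, and every other $d$-dimensional $\Theta'$ in 2.1 has the form $\Theta'_k=f_k(\Theta_{\pi(k)})$ a.s., for a permutation $\pi$ and strictly increasing functions $f_k$.

*Proof. 2.1 implies 2.2.* MTP2 of $\mathbf X$ is immediate. Let $U,V$ be steps of different items, with true scores $T_U,T_V$. For a vector $Z$ of steps of other items, conditional independence gives $\mathrm{Cov}(U,V\mid Z)=\mathrm{Cov}(T_U,T_V\mid Z)$. The mean absolute value of this is at most $(E\,\mathrm{Var}(T_U\mid Z))^{1/2}$. Approximating $T_U$ by a simple $\tau_u(\mathbf X)$-measurable function shows that this bound can be made less than $\varepsilon$ with a fixed number of steps from any tail.

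Now let $d<\infty$ and $A\in\mathcal M$. Then $A\in\sigma(\Theta)$ by Lemma 4, and $(\mathbf 1_A,\Theta)$ is MTP2 by Lemma 5. Hence, by Lemma 3,

$$\text{every mastery event is a threshold event of }\Theta. \tag{2}$$

This argument does not use tail-measurability. Among $d+1$ mastery events, two belong to the same coordinate and are therefore nested.

*2.2 implies 2.1.* By Lemma 8, $\mathbf X$ is conditionally independent given $\sigma(\mathcal M)$. Take a countable dense subfamily of $\mathcal M$. It is a union of $d$ chains, by Dilworth's theorem if $d<\infty$ and trivially otherwise. Lemma 9 turns the $k$th chain into a variable $\Theta_k^*$ that generates the same $\sigma$-field and whose threshold events lie in $\mathcal M$. By Theorem 1, $(\mathbf X,\Theta^*)$ is MTP2 and $\sigma(\Theta^*)=\sigma(\mathcal M)=\tau_u(\mathbf X)$.

*Uniqueness.* Let $A$ be a threshold event of $\Theta$. Then $A\in\tau_u(\mathbf X)=\sigma(\Theta^*)$, and $(\mathbf 1_A,\Theta^*)$ is MTP2 by Lemma 5. By Lemma 3, $A$ is a threshold event of $\Theta^*$, so $A\in\mathcal M$. Together with (2), this proves the first claim.

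If $\Theta$ has full range, the nontrivial mastery events form $d$ nonempty chains with no nesting between chains. So $\dim\mathbf X=d$. The nontrivial threshold events of each $\Theta'_k$ lie in one of these chains, and the $d$ coordinates together exhaust all $d$ chains. Hence $\Theta'_k$ and $\Theta_{\pi(k)}$ have the same threshold events for some permutation $\pi$. Match the rational threshold events of each with threshold events of the other, and discard the countably many exceptional null events. The two variables then order all remaining outcomes identically. □

*Remarks.* Without tail-measurability one could take $\Theta=\mathbf X$, in the manner of Suppes and Zanotti (1981). The substance of the theorem is that total positivity passes to traits that do not depend on any particular items.

Full range is also a manifest property. By the uniqueness statement, a $\Theta$ in 2.1 has full range exactly when nestedness is an equivalence relation with $d$ classes on the nontrivial mastery events. These classes are the traits.

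Uniformity cannot simply be deleted from Theorem 2. Lemma 16 gives an MTP2 universe with vanishing conditional dependence and $\dim\mathbf X=1$ that has no tail-measurable affiliated representation, even with $d=\infty$.

## 6. Simple Structure

### A bound on all cross-loadings

Let $p$ be the nondecreasing response function of a step, and let $s,t\in\mathbb R^d$ be the trait vectors of two persons. Give each person the other's score on the traits where the other is better. The two gains in success probability are $p(s\vee t)-p(s)$ and $p(s\vee t)-p(t)$. If the step measures a single trait, at most one person gains. The same holds for losses on passing to $s\wedge t$. Put

$$\kappa(s,t)=\max\Big\{[p(s\vee t)-p(s)][p(s\vee t)-p(t)],\ \ [p(s)-p(s\wedge t)][p(t)-p(s\wedge t)]\Big\}.$$

The *cross-loading* of the step is $E\kappa(\Theta,\Theta')$, where $\Theta'$ now denotes an independent copy of $\Theta$. For $p(\theta)=a_0+a_1\theta_1+a_2\theta_2$, it equals the product $a_1a_2$ of the loadings times a constant that depends only on the distribution of $\Theta$.

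**Theorem 3.** Suppose that $\mathbf X$ satisfies the affiliated LV model with a $d$-dimensional $\Theta$, where $d<\infty$.

1. For any choice of one step from each item, the cross-loadings satisfy
$$\sum_{i=1}^\infty E\kappa_i(\Theta,\Theta')\ \le\ \frac{\log2}{\log5}\,(d-1)\ \le\ \frac{d-1}{2}.$$
2. If $\Theta$ has full range and $\varepsilon>0$, then for all but finitely many items, the true score of every step is within $\varepsilon$ in $L^1$ of a function of a single trait.

*Proof. 3.1.* By Lemma 10 and Jensen's inequality, $\sum_iE\log(1+4\kappa_i)\le(d-1)\log2$. Also, $\log(1+4\kappa)\ge\kappa\log5$ for $0\le\kappa\le1$.

*3.2.* Otherwise there is a homogeneous subtest in which every step violates the conclusion. Let $W$ be its domain score. The nontrivial threshold events of $W$ are nested, so by (2) and full range they belong to one trait. Thus $W$ is a function of that trait. But the true scores converge to $W$ in $L^1$ by Lemma 11, a contradiction. □

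The bound in 3.1 depends on neither the trait distribution nor the form of the response functions. Its order in $d$ is optimal, as the next example shows.

*Example.* Let $\Theta$ take the values $00,01,10,11$ with probabilities $.3,.2,.2,.3$. Let one binary item have the success probabilities $\frac14,\frac12,\frac12,\frac34$. Direct calculation verifies (1) and gives a cross-loading of $1/200$. Adding infinitely many parallel, strictly increasing binary items for each trait gives a universe as in Theorem 2. Independent copies give a total cross-loading of $d/400$ for every even $d$.

### Exact simple structure

The cross-loading item in this example is the only one of its kind. We now exclude that possibility. Let $\mathbf X$ be conditionally independent given a random vector $\Lambda$ of finite or countable dimension, and put $T_{ix}=P[X_i>x\mid\Lambda]$. We say that there are *no isolated items* if every $T_{ix}$ is the $L^2$ limit of a sequence of true scores that belong to different items.

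This holds with probability one if the items are sampled independently from any fixed domain. For rational $x$, the $T_{ix}$ are then i.i.d. elements of a separable metric space, so every neighborhood of each of them is visited infinitely often. Other values of $x$ follow by right continuity.

We say that $\mathbf X$ has *affiliated simple structure* with a finite or countable vector $\Theta$ if

1. $\Theta$ is MTP2,
2. $\mathbf X$ is conditionally independent given $\Theta$, and
3. the conditional distribution of each $X_i$ depends on one trait $\Theta_{k(i)}$, and $(X_i,\Theta_{k(i)})$ is MTP2.

The last requirement is the monotone likelihood ratio property. For a binary item it says only that the response function is nondecreasing.

**Theorem 4.** Suppose that $\mathbf X$ is conditionally independent given $\Lambda$ and has no isolated items. Conditions 4.1 and 4.2 are equivalent.

1. $\mathbf X$ is MTP2.
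2. $\mathbf X$ has affiliated simple structure with a uniformly tail-measurable $\Theta$.

In that case the true scores $T_{ix}$ are jointly MTP2, and condition 2.1 holds with $d=\dim\mathbf X$. If $d<\infty$, all cross-loadings on these $d$ traits are zero. If they also have full range, they can serve as the $\Theta$ in 4.2.

*Proof.* Condition 4.2 implies 4.1 by Lemma 13. Assume 4.1. By Lemma 4, every $T_{ix}$ is a domain score and $\sigma(\mathcal M)\subseteq\sigma(\Lambda)$. The true scores are thus MTP2 by Theorem 1. Moreover, $\mathbf X$ is conditionally independent, with the same true scores, given any sub-$\sigma$-field of $\sigma(\Lambda)$ for which all $T_{ix}$ are measurable. This applies to $\sigma(\mathcal M)$, so the construction in Theorem 2 gives 2.1.

By Lemma 12, the events $[T_{ix}>c]$ with $i$ fixed and $x,c$ rational form a chain. Let $\Theta_i$ be the variable that Lemma 9 assigns to this chain. Then $(\Theta_1,\Theta_2,\ldots)$ satisfies 4.2 by Theorem 1.

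Finally let $d<\infty$, and let $\Theta$ be as in 2.1. By (2), each rational upper level set of a response function $p$ agrees almost everywhere with a threshold set of one coordinate. Lemma 2 shows that $\Theta\vee\Theta'$ and $\Theta\wedge\Theta'$ avoid the exceptional null sets. So $p(s\vee t)=p(s)\vee p(t)$ and $p(s\wedge t)=p(s)\wedge p(t)$ for almost all pairs, and $\kappa=0$. Under full range, the nontrivial events in the chain of item $i$ belong to one trait. □

Nothing was assumed about the form of the model with $\Lambda$, not even monotonicity. The following corollaries relate the constructed traits to $\Lambda$. The first covers the multidimensional logistic and normal ogive models.

**Corollary 1.** In Theorem 4, let the items be binary with $P[X_i=1\mid\Lambda]=F_i(a_i^\top\Lambda)$. Suppose that the $F_i$ are strictly increasing, the $a_i$ are unit vectors, and $\Lambda$ has support $\mathbb R^d$. Then $\mathbf X$ is MTP2 if and only if the distinct vectors among the $a_i$ are linearly independent and the corresponding variables $a_i^\top\Lambda$ are MTP2.

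*Proof.* Sufficiency follows from Lemma 13. For necessity, let $a_1,\ldots,a_r$ be distinct, with $r\ge2$. The vector $(a_i^\top\Lambda)_{i\le r}$ is MTP2 because the true scores are. Its support is a linear subspace of $\mathbb R^r$, which is closed under $\vee$ and $\wedge$ by Lemma 1. For $j\ne i$, the image of $a_i-a_j$ has a positive $i$th and a negative $j$th coordinate. Take the minimum of these images over $j\ne i$, and then the maximum with 0. The result is a positive multiple of the $i$th unit vector. The subspace is therefore $\mathbb R^r$. □

Thus MTP2 allows at most $d$ item directions in the entire universe, and a linear transformation of $\Lambda$ makes every item load on one factor.

**Corollary 2.** Let $\mathbf X$ be conditionally independent given a vector $\Lambda$ with compact connected support in $\mathbb R^d$. Suppose that the response functions of all steps have a common Lipschitz constant. If $\mathbf X$ is MTP2, then $\dim\mathbf X\le d$.

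*Proof.* By Lemma 4 and the Arzelà–Ascoli theorem, every domain score is a Lipschitz function of $\Lambda$. The support of any $d+1$ domain scores is therefore connected and has volume zero in $\mathbb R^{d+1}$. By Lemma 14, any $d+1$ threshold events of domain scores include a nested pair. This property passes to limits. □

## 7. Infinite Subsequences and Specific Objectivity

Ellis and Junker defined $\Sigma(\mathbf X)$ as the intersection of the $\sigma$-fields generated by all infinite subsequences of $\mathbf X$. They called $\Theta$ *subtail-measurable* if $\sigma(\Theta)\subseteq\Sigma(\mathbf X)$, and interpreted this as an asymptotic form of specific objectivity. They recorded a reviewer's suggestion that it might restrict the dimension of $\Theta$. For binary MTP2 items it forces dimension one.

**Theorem 5.** For binary items, conditions 5.1 and 5.2 are equivalent.

1. $\mathbf X$ satisfies the unidimensional monotone LV model with a subtail-measurable $\Theta$.
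2. $\mathbf X$ is MTP2 and conditionally independent given $\Sigma(\mathbf X)$.

*Proof. 5.1 implies 5.2.* Use Lemma 13 and Proposition 2, noting that $\sigma(\Theta)\subseteq\Sigma(\mathbf X)\subseteq\tau(\mathbf X)$.

*5.2 implies 5.1.* Take a homogeneous subsequence $(Y_k)$ of the items, with domain score $W$. By Lemma 4, $\sigma(W)\subseteq\Sigma(\mathbf X)$. Conversely, let $A\in\Sigma(\mathbf X)$, let $f$ be a finite product of items, and put $f^\circ=f-E(f\mid W)$. Then $E(f^\circ Y_k)\to E(f^\circ W)=0$. Choose a further subsequence with $\sum_k|E(f^\circ Y_k)|<\varepsilon$. The event $A$ is a limit of events determined by finitely many of its terms, so Lemma 6 gives $|E(f^\circ\mathbf 1_A)|\le\varepsilon$.

It follows that $E[f\,(\mathbf 1_A-P(A\mid W))]=0$ for all such $f$, whence $A\in\sigma(W)$. Thus $\sigma(W)=\Sigma(\mathbf X)$. Monotonicity in $W$ follows from Theorem 1 and Lemma 1. □

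## 8. Finite Tests

Under affiliated simple structure, the itemwise maximum and minimum of two true-score profiles are again possible profiles. MTP2 forces this approximately in a finite test, without any assumption that the test can be extended.

**Theorem 6.** Let $X_1,\ldots,X_n$ be binary, MTP2, and conditionally independent given $\Lambda$. Let the true-score profile $T$ take values in $\mathcal T\subseteq[0,1]^n$. Suppose that there are $K$ points of $\mathcal T$ such that each point of $\mathcal T$ is within $1/n$ of one of them in every coordinate. Put $\rho(u)=\inf_{t\in\mathcal T}\sum_i(u_i-t_i)^2$. If $T'$ is an independent copy of $T$, then

$$E\,[\rho(T\vee T')+\rho(T\wedge T')]\ \le\ 4\log K+12 .$$

*Proof.* Combine the three inequalities of Lemma 15. □

For a bounded latent space in $\mathbb R^d$ and a common Lipschitz constant, the right side is $4d\log n+O(1)$. For comparison, let $\Lambda$ be uniform on the unit square, and let equal thirds of the items have the true scores $\Lambda_1$, $\Lambda_2$ and $(\Lambda_1+\Lambda_2)/2$. The left side then has order $n$, so every sufficiently long test of this kind violates MTP2.

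## 9. Issues for Future Research

*Weakly discriminating items.* Theorem 2 does not cover traits that can be estimated only by accumulating items whose discrimination tends to zero. The obstruction in Lemma 16 has infinitely many latent coordinates. A different dimension condition might allow ordinary tail-measurability.

*Stochastic ordering.* For nonbinary items, affiliation is stronger than stochastic monotonicity. For this reason and the preceding one, the case $d=1$ of Theorem 2 does not contain the theorem of Ellis and Junker. A common generalization would be of interest.

*Estimation.* Like vanishing conditional dependence, our conditions involve limits. Estimating $\dim\mathbf X$ and the chains of mastery events from finite data requires a separate statistical theory.

## 10. Discussion

Conditional association expresses that persons can be arranged along one ordered scale. MTP2 expresses that they can be arranged in a product of such scales, in a way that is closed under maxima and minima. In the framework of Theorem 2, the number of scales is the largest number of mastery events of which no two are nested. Under full range, the manifest distribution determines the scales themselves.

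This gives simple structure an empirical meaning. It is commonly imposed through a loading pattern, or sought by rotation. For a domain of conditionally independent items, simple structure with affiliated traits is equivalent to a set of inequalities between response probabilities. A violation of MTP2 rejects this whole class of models, whatever the number of traits.

## 11. Appendix: Lemmas and Proofs

### General facts

We use the following published results.

**Proposition 1** (Fortuin, Kasteleyn & Ginibre, 1971; Karlin & Rinott, 1980). For finite-valued random vectors, MTP2 is preserved by taking subvectors, conditioning on the values of some coordinates, and grouping coordinates into intervals. Products and pointwise limits of MTP2 functions are MTP2. An MTP2 vector is associated: any two bounded nondecreasing functions of it have nonnegative covariance. A vector with a smooth positive density is MTP2 if and only if all mixed second derivatives of its log-density are nonnegative.

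In particular, an MTP2 family of events remains MTP2 when its limits in probability are added.

**Proposition 2** (Ellis & Junker, 1997). If $\mathbf X$ is conditionally independent given $\mathcal F\subseteq\tau(\mathbf X)$, then $\mathcal F=\tau(\mathbf X)$. Conditional independence given $\tau(\mathbf X)$ is equivalent to vanishing conditional dependence.

**Proposition 3** (Dilworth, 1950). Let $d$ be finite. A partially ordered set, finite or infinite, in which any $d+1$ elements include two comparable ones is a union of $d$ chains.

Dilworth used this result to embed distributive lattices in products of chains. Our construction of the traits follows that idea.

### Lemmas concerning total positivity

The first lemma is standard (compare Milgrom & Weber, 1982; Lauritzen, Uhler & Zwiernik, 2021).

**Lemma 1.** The support of an MTP2 vector in $\mathbb R^d$ is closed under $\vee$ and $\wedge$. If $Y$ is binary and $(Y,\Theta)$ is MTP2, where $\Theta$ has finite or countable dimension, then $E(Y\mid\Theta)$ has a nondecreasing version.

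*Proof.* Let $s,t$ be support points. There are arbitrarily small nonnull dyadic cubes $Q,Q'$ of equal size arbitrarily near them. By (1), the cubes $Q\vee Q'$ and $Q\wedge Q'$ are nonnull. They lie near $s\vee t$ and $s\wedge t$.

If $\Theta$ is finite-valued and $s\le t$, then (1) gives $p(1,s)p(0,t)\le p(1,t)p(0,s)$. So the regression is nondecreasing on the nonnull values. Extend it to any other value by taking the maximum over the nonnull values below it, or 0 if there are none. In general, apply this to increasingly fine groupings of increasingly many coordinates, take the upper limit, and use martingale convergence. □

For $D\subseteq\{1,\ldots,d\}$, let

$$R_D=\{(s,t):\ s_k>t_k\text{ for }k\in D,\ \ s_k\le t_k\text{ for }k\notin D\}.$$

These sets partition $\mathbb R^d\times\mathbb R^d$. Let $\psi_D$ exchange $s_k$ and $t_k$ for all $k\notin D$. It is a bijection, and $\psi_D(s,t)=(s\vee t,s\wedge t)$ on the closure $\bar R_D$.

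**Lemma 2.** Let $(Y,\Theta)$ be MTP2, with $Y\in\{0,1\}^n$, $n\ge0$, and $\Theta\in\mathbb R^d$. Put $\mu_y(C)=P[Y=y,\Theta\in C]$. For Borel sets $B\subseteq\bar R_D$,

$$(\mu_y\otimes\mu_{y'})(B)\ \le\ (\mu_{y\vee y'}\otimes\mu_{y\wedge y'})(\psi_DB). \tag{3}$$

In particular, if $\nu$ is the law of $\Theta$, $N=\nu\otimes\nu$, and $h\ge0$ is measurable, then

$$\int h(s\vee t,s\wedge t)\,dN\ \le\ 2^d\int_{u\ge v}h(u,v)\,dN. \tag{4}$$

*Proof.* By inner regularity we may assume that $B$ is compact. Let $B_m$ be the union of the products $Q\times Q'$ of half-open dyadic cubes of side $2^{-m}$ that meet $B$. Each such product meets $\bar R_D$, so $\psi_D(Q\times Q')=(Q\vee Q')\times(Q\wedge Q')$. Summing (1) over these products gives the inequality in (3) for $B_m$. Now let $B_m\downarrow B$. For (4), take $n=0$ and sum over $D$. □

**Lemma 3.** If $\Theta\in\mathbb R^d$, $A\in\sigma(\Theta)$, and $(\mathbf 1_A,\Theta)$ is MTP2, then $A$ is a threshold event of $\Theta$.

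*Proof.* Suppose not. Fix $k$. Let $a$ be the essential infimum of $\Theta_k$ on $A$, and let $b$ be its essential supremum on $A^c$. Since $A$ is not a threshold event of $\Theta_k$, either $a<b$, or $a=b$ and $[\Theta_k=a]$ has nonnull intersection with both $A$ and $A^c$. In both cases there is a $c_k$ such that $A\cap[\Theta_k\le c_k]$ and $A^c\cap[\Theta_k\ge c_k]$ are nonnull.

By association given $A$ and given $A^c$, the events $A\cap[\Theta\le c]$ and $A^c\cap[\Theta\ge c]$ are nonnull. Write $A=[\Theta\in G]$, and put $C=G\cap\{\theta\le c\}$ and $C'=G^c\cap\{\theta\ge c\}$. Then $C\times C'\subseteq\bar R_\emptyset$, and (3) with $Y=\mathbf 1_A$ gives the contradiction

$$0<\mu_1(C)\,\mu_0(C')\le\mu_1(C')\,\mu_0(C)=0.\qquad\square$$

### Lemmas concerning mastery events

**Lemma 4.**

1. A homogeneous subtest with domain score $W$ has a subsequence in which the mean $\bar Y$ of any $m$ terms satisfies $E(\bar Y-W)^2\le3/m$. Hence $\mathcal M\subseteq\tau_u(\mathbf X)$.
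2. If $\mathbf X$ is conditionally independent given $\mathcal F$, then the domain scores are exactly the weak limits of sequences $E(Y_k\mid\mathcal F)$, where the $Y_k$ are steps of different items. Hence $\mathcal M\subseteq\mathcal F$.

*Proof.* For the first part we use the Banach–Saks argument. Choose the subsequence so that $|E(Y_k-W)(Y_l-W)|\le2^{-l}$ for $k<l$. Then $E(\bar Y-W)^2\le(m+2)/m^2$. It follows that $[W>c]\in\tau_u(\mathbf X)$ whenever $P[W=c]=0$. Such events are dense in $\mathcal M$.

For the second part, the variables $Y_k-E(Y_k\mid\mathcal F)$ are bounded and orthogonal, so they tend weakly to zero. Also, $L^2(\mathcal F)$ is weakly closed. □

The next lemma is the central step. It adjoins exactly parallel items to the universe, and then counts successes as in the usual proof of de Finetti's theorem.

**Lemma 5.** If $\mathcal A$ is an MTP2 family that contains the threshold events of $\mathbf X$, then $\mathcal A\cup\mathcal M$ is MTP2.

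*Proof.* Let $V$ be a finite vector of indicators of events in $\mathcal A$. Let $W_1,\ldots,W_r$ be domain scores, with repetitions allowed. For variables $\xi_{kj}$ with values in $[0,1]$ and binary arrays $z$, put

$$q(v,z)=E\Big[\mathbf 1[V=v]\prod_{k\le r}\prod_{j\le m}\big(z_{kj}\xi_{kj}+(1-z_{kj})(1-\xi_{kj})\big)\Big].$$

If every $\xi_{kj}$ is a step, then $q$ is the probability function of $(V,\xi)$ and is MTP2. Let the $\xi_{kj}$, one after another, run through a homogeneous subtest with domain score $W_k$. The expression is weakly continuous in each $\xi_{kj}$ separately. So $q$ is also MTP2 when $\xi_{kj}=W_k$ for all $k,j$.

For this choice, $q$ is the probability function of $(V,Z)$ on an enlarged space where, given the original outcome, the $Z_{kj}$ are independent Bernoulli variables with means $W_k$. Put $S_k=\sum_jZ_{kj}$ and $z(s)_{kj}=\mathbf 1[j\le s_k]$. By symmetry,

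$$P[V=v,S=s]=q(v,z(s))\prod_k\binom m{s_k}.$$

The map $s\mapsto z(s)$ preserves $\vee$ and $\wedge$, and the binomial factors cancel in (1). Thus $(V,S)$ is MTP2. So is the vector formed by $V$ and the indicators $\mathbf 1[S_k>mc_k]$.

If $P[W_k=c_k]=0$, these indicators converge in probability to $\mathbf 1[W_k>c_k]$ as $m\to\infty$. Events of the latter form are dense in $\mathcal M$, and MTP2 is preserved by limits. □

The following covariance bound uses a device of Newman (1980).

**Lemma 6.** Let $\mathbf X$ be MTP2, and let $\mathcal F$ be generated by a family of mastery events. Let $f$ be a nondecreasing function of finitely many steps. For steps $Z=(Z_1,\ldots,Z_m)$ and any $g:\{0,1\}^m\to[0,1]$, we have $\mathrm{Cov}(f,Z_k\mid\mathcal F)\ge0$ and

$$|\mathrm{Cov}(f,g(Z)\mid\mathcal F)|\le\sum_k\mathrm{Cov}(f,Z_k\mid\mathcal F).$$

Consequently $|E(f^\circ g(Z))|\le\sum_kE(f^\circ Z_k)$, where $f^\circ=f-E(f\mid\mathcal F)$.

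*Proof.* By Lemma 5 and Proposition 1, the steps are associated given the indicators of finitely many mastery events. By separability and martingale convergence, they are associated given $\mathcal F$. Both $\sum_kZ_k+g(Z)$ and $\sum_kZ_k-g(Z)$ are nondecreasing in $Z$, so both have nonnegative conditional covariance with $f$. The last assertion follows by taking expectations. □

In the next two lemmas, $\mathcal S=\sigma(\mathcal M)$ and $f^\circ=f-E(f\mid\mathcal S)$.

**Lemma 7.** Let $\mathbf X$ be MTP2, and let $f$ be as in Lemma 6. There are numbers $\eta_n(f)\to0$ such that

$$|E(f^\circ g(Z))|\le m\,\eta_n(f) \tag{5}$$

whenever $Z$ consists of $m$ steps of $X_n,X_{n+1},\ldots$ and $0\le g\le1$. Moreover, $\tau_u(\mathbf X)=\mathcal S$.

*Proof.* Let $\eta_n(f)$ be the supremum of $E(f^\circ Y)$ over the steps $Y$ of $X_n,X_{n+1},\ldots$. Then (5) follows from Lemma 6. If $\eta_n(f)$ did not tend to zero, some homogeneous subtest would satisfy $E(f^\circ Y_k)\ge\delta>0$ for all $k$. But $E(f^\circ Y_k)\to E(f^\circ W)=0$, because its domain score $W$ is $\mathcal S$-measurable.

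Let $A\in\tau_u(\mathbf X)$. For each $\varepsilon>0$ there is an $m$ such that $|E(f^\circ\mathbf 1_A)|\le\varepsilon\|f^\circ\|_\infty+m\eta_n(f)$ for all $n$. Hence

$$E[f\,(\mathbf 1_A-P(A\mid\mathcal S))]=E(f^\circ\mathbf 1_A)=0.$$

Finite products of steps are the indicators of a $\pi$-system that generates $\sigma(\mathbf X)$. Therefore $\mathbf 1_A=P(A\mid\mathcal S)$, and $A\in\mathcal S$. The reverse inclusion is in Lemma 4. □

**Lemma 8.** If $\mathbf X$ is MTP2 and has uniformly vanishing conditional covariances, then $\mathbf X$ is conditionally independent given $\mathcal S$.

*Proof.* Let $U,V$ be steps of different items, and put $\bar U=E(U\mid\mathcal S)$ and $\bar V=E(V\mid\mathcal S)$. Given $\varepsilon$ and $n$, choose $m$ and $Z$ as in Section 3, with $m$ not depending on $n$. Write $\Pi=E(\cdot\mid Z)$. Two applications of (5), with the identity $E(\bar U\,\Pi V)=E(V\,\Pi\bar U)$, give

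$$E(U\,\Pi V)\le E(\bar V\,\Pi\bar U)+m\eta_n(U)+m\eta_n(V).$$

By Lemmas 1 and 5 and martingale convergence, $\bar U$ and $\bar V$ are limits of nondecreasing functions of finitely many mastery indicators. These indicators are associated given $Z$. Hence $\mathrm{Cov}(\bar U,\bar V\mid Z)\ge0$, so $E(\bar V\,\Pi\bar U)\le E(\bar U\bar V)$. Subtracting from $E(UV)$, we obtain

$$E\,\mathrm{Cov}(U,V\mid\mathcal S)\le E\,\mathrm{Cov}(U,V\mid Z)+m\eta_n(U)+m\eta_n(V).$$

Let $n\to\infty$ and then $\varepsilon\to0$. Since $\mathrm{Cov}(U,V\mid\mathcal S)\ge0$, this covariance vanishes a.s.

For steps $U_1,\ldots,U_r$ of different items, Lemma 6 now gives $\mathrm{Cov}(U_1,U_2\cdots U_r\mid\mathcal S)=0$. By induction, $E(U_1\cdots U_r\mid\mathcal S)=\prod_kE(U_k\mid\mathcal S)$. □

**Lemma 9.** Let $C_1,C_2,\ldots$ be a finite or countable chain in $\mathcal M$, and put $V=\sum_j3^{-j}\mathbf 1_{C_j}$. Then $\sigma(V)=\sigma(C_1,C_2,\ldots)$, and all threshold events of $V$ lie in $\mathcal M$.

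*Proof.* The indicators are the ternary digits of $V$. If $V_n$ is a partial sum, nestedness implies that $[V_n>c]$ is trivial or is one of the $C_j$. Finally, $[V_n>c]\uparrow[V>c]$ and $[V>c-1/n]\downarrow[V\ge c]$. □

### Lemmas concerning simple structure

**Lemma 10.** Under the hypothesis of Theorem 3, for every $n$,

$$E\prod_{i\le n}\big(1+4\kappa_i(\Theta,\Theta')\big)\le2^{d-1}.$$

*Proof.* Let $Y$ consist of the chosen steps of the first $n$ items. Put $\ell_i(1,\theta)=p_i(\theta)$, $\ell_i(0,\theta)=1-p_i(\theta)$, and $L_y(\theta)=\prod_i\ell_i(y_i,\theta)$. In the notation of Lemma 2, $d\mu_y=L_y\,d\nu$.

On $R_D$ define the measure $N_D(B)=N(\psi_DB)$. By Lemma 2, $N\le N_D$ there. Let $r=dN/dN_D$, which is positive $N$-almost everywhere. Taking densities in (3) shows that, for $N$-almost all $(s,t)\in R_D$ and all $y,y'$,

$$r(s,t)\,L_y(s)L_{y'}(t)\le L_{y\vee y'}(s\vee t)\,L_{y\wedge y'}(s\wedge t).$$

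Fix such a pair $(s,t)$. Let $\gamma_i$ be the minimum of

$$\frac{\ell_i(e\vee e',s\vee t)\,\ell_i(e\wedge e',s\wedge t)}{\ell_i(e,s)\,\ell_i(e',t)}$$

over those $e,e'\in\{0,1\}$ for which the denominator is positive. Choosing minimizers for all items gives $0<r\le\prod_i\gamma_i$.

We claim that $1+4\kappa_i\le1/\gamma_i$. Drop the index, and write $a=p(s)$, $b=p(t)$, $u=p(s\vee t)$, $v=p(s\wedge t)$. Then $a,b\in[v,u]$, and

$$uv\ge\gamma ab,\qquad(1-u)(1-v)\ge\gamma(1-a)(1-b). \tag{6}$$

The quantity $\sqrt{ab}+\sqrt{(1-a)(1-b)}$ does not increase when $a$ and $b$ move apart. If it is positive, (6) therefore implies $\gamma\le1$. If it is zero, then $\{a,b\}=\{0,1\}$ and $\gamma=1$. Next, the function

$$z\mapsto(z-u)(z-v)-\gamma(z-a)(z-b)+(1-\gamma)z(1-z)$$

is affine. By (6) it is nonnegative at 0 and 1, and hence at $u$ and $v$. This gives $\gamma\kappa\le(1-\gamma)/4$, which is the claim.

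Put $w=N\{(s,t):s\ge t,\ s\ne t\}$. By symmetry, $w\le\frac12$. For $D\ne\emptyset$,

$$\int_{R_D}\prod_i(1+4\kappa_i)\,dN\le\int_{R_D}r^{-1}\,dN\le N(\psi_DR_D)\le w.$$

On $R_\emptyset$ all $\kappa_i$ vanish, and $N(R_\emptyset)\le1-w$. The total is at most $1+(2^d-2)w\le2^{d-1}$. □

**Lemma 11.** Under the hypothesis of Theorem 3, the true scores $T_k=p_k(\Theta)$ of a homogeneous subtest converge to its domain score $W$ in $L^1$.

*Proof.* They converge weakly by Lemma 4. Let $\mathcal G$ be generated by a grouping of $\Theta$ into finitely many boxes $Q$. By monotonicity, $|p_k(s)-p_k(t)|\le p_k(s\vee t)-p_k(s\wedge t)$. Summing over the nonnull boxes and using (4), we obtain

$$E|T_k-E(T_k\mid\mathcal G)|\le\sum_Q\frac1{\nu(Q)}\int_{Q\times Q}|p_k(s)-p_k(t)|\,dN\le\sum_Q\frac{2^d}{\nu(Q)}\int_{Q\times Q,\ u\ge v}[p_k(u)-p_k(v)]\,dN .$$

The last expression is a continuous linear functional of $T_k$. Its limit is at most $2^{d+1}E|W-E(W\mid\mathcal G)|$. Since also $E(T_k\mid\mathcal G)\to E(W\mid\mathcal G)$,

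$$\limsup_kE|T_k-W|\le(2^{d+1}+1)\,E|W-E(W\mid\mathcal G)|.$$

The right side tends to zero as the grouping is refined. □

**Lemma 12.** Under the hypotheses of Theorem 4 and condition 4.1, the threshold events of the variables $T_{ix}$, with $i$ fixed, form a chain.

*Proof.* Let $x<y$. Put $S=T_{ix}$, $R=T_{iy}$ and $Z=\mathbf 1[X_i>x]+\mathbf 1[X_i>y]$. Since $S$ and $R$ are domain scores, $(Z,S,R)$ is MTP2 by Lemma 5. Given $(S,R)$, the values $Z=0$ and $Z=1$ have probabilities $1-S$ and $S-R$.

Suppose that a threshold event of $S$ and one of $R$ are not nested. Then the support of $(S,R)$ contains points $(s',r)$ and $(s,r')$ with $s<s'$ and $r<r'$. By Lemma 1 it also contains $(s,r)$. Take small open intervals $I,J,J'$ around $s,r,r'$, and put $B=[S\in I,R\in J]$ and $B'=[S\in I,R\in J']$. By (1),

$$P[Z=1\mid B]\,P[Z=0\mid B']\le P[Z=1\mid B']\,P[Z=0\mid B].$$

Shrinking the intervals gives $(s-r)(1-s)\le(s-r')(1-s)$. Since $s<s'\le1$, this contradicts $r<r'$. □

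The next lemma is the known direction (Karlin & Rinott, 1980; Holland & Rosenbaum, 1986; Ellis, 2015), stated without densities.

**Lemma 13.** If $\mathbf X$ has affiliated simple structure with $\Theta$, then $(\mathbf X,\Theta)$ is MTP2.

*Proof.* Fix a grouping of finitely many items and traits, including the traits of those items. Let $\Theta^{(m)}$ be successively finer groupings of these traits that refine the fixed grouping and, in the limit, generate the $\sigma$-field of each trait. For the grouped items, the function

$$P[\Theta^{(m)}=\theta]\prod_iP\big[X_i=x_i\,\big|\,\Theta^{(m)}_{k(i)}=\theta_{k(i)}\big]$$

is a product of MTP2 functions, if conditional probabilities given null events are set to 0. Return $\theta$ to the fixed grouping. The result is MTP2, and by martingale convergence it tends to the probability function of the grouped items and traits. □

**Lemma 14.** Let $(W_0,\ldots,W_d)$ be MTP2 with connected support $L$, where $d\ge1$. Let $A_k$ be a threshold event of $W_k$. If no two of the $A_k$ are nested, then $L$ contains a box of positive volume.

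*Proof.* For $l\ne k$, some point of $L$ passes the $k$th threshold and fails the $l$th. Let $z^k$ be the minimum of these points over $l\ne k$. Then $z^k\in L$ by Lemma 1, and $z^k_k>z^l_k$ for $l\ne k$.

Put $b=\bigvee_{k\ne l}(z^k\wedge z^l)$ and $e^k=z^k\vee b$. Then $b_k=\max_{l\ne k}z^l_k$, so $e^k$ exceeds $b$ in coordinate $k$ and agrees with it elsewhere. The continuous map $z\mapsto(z\vee b)\wedge e^k$ sends $L$ into the intersection of $L$ with the segment from $b$ to $e^k$, and it fixes both endpoints. By connectedness the whole segment lies in $L$. The maxima of points on these $d+1$ segments fill a box. □

### Lemma concerning finite tests

**Lemma 15.** In the setting of Theorem 6, let $P$ be the law of the items, and let $P_u$ be the product Bernoulli law with mean $u$. Let $F(u)=\sum_xP_u(x)\log(P_u(x)/P(x))$. Then

1. $F(s\vee t)+F(s\wedge t)\le F(s)+F(t)$;
2. $EF(T)\le\log K+2$;
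3. $\rho(u)\le F(u)+\log K+4$.

*Proof. 15.1.* With independent uniform variables $\xi_i$, put $x_i=\mathbf 1[\xi_i\le s_i]$ and $y_i=\mathbf 1[\xi_i\le t_i]$. Then $x,y,x\vee y,x\wedge y$ have the laws $P_s,P_t,P_{s\vee t},P_{s\wedge t}$. Take logarithms and expectations in (1). The entropies of the first two laws have the same sum as those of the last two.

*15.2.* Let $t^1,\ldots,t^K$ be the given points. Put $\tilde t^k_i=(t^k_i+1/n)/(1+2/n)$ and $Q_k=P_{\tilde t^k}$. If $t$ is within $1/n$ of $t^k$ in every coordinate, then $P_t\le(1+2/n)^nQ_k\le e^2Q_k$. Since $P=EP_T$, the expected divergence of $P_T$ from $P$ is at most its expected divergence from $K^{-1}\sum_kQ_k$. The latter is at most $\log K+2$.

*15.3.* The same domination gives $P\le e^2\sum_kw_kQ_k$ for some probability weights $w_k$. By Jensen's inequality and $\sum_k\sqrt{w_k}\le\sqrt K$,

$$e^{-F(u)/2}\le\sum_x\sqrt{P_u(x)P(x)}\le e\sqrt K\,\max_k\sum_x\sqrt{P_u(x)Q_k(x)}.$$

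The last sum factors over the items, and $(\sqrt{ab}+\sqrt{(1-a)(1-b)})^2\le1-(a-b)^2\le e^{-(a-b)^2}$. Hence $\min_k\sum_i(u_i-\tilde t^k_i)^2\le F(u)+\log K+2$. Replacing $\tilde t^k$ by $t^k$ changes each square by at most $2/n$. □

### Lemma concerning uniformity

**Lemma 16.** There is an MTP2 sequence $\mathbf X$ of dependent items, with vanishing conditional dependence, such that $(\mathbf X,\mathbf 1_A)$ is MTP2 for no nontrivial tail event $A$. Consequently $\dim\mathbf X=1$, and $\mathbf X$ satisfies no affiliated LV model with a tail-measurable $\Theta$.

*Proof.* Let $I$ range over the dyadic subintervals of $[0,1)$, where an interval of level $l$ has length $2^{-l}$. Put $\phi_I=|I|^{-1/2}\mathbf 1_I$. Let $H_l$ be the span of the $\phi_I$ of level $l$, and let $H_{-1}=\{0\}$. Let $\Lambda$ be a centered Gaussian linear functional on $\bigcup_lH_l$ whose Haar coefficients are independent, with variance $1/(j+1)$ on $H_j\ominus H_{j-1}$. Define

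$$X_I=\Lambda(\phi_I)+\epsilon_I,$$

with independent standard normal errors, and list the items by level.

For each $l$ at least the level of $I$, the sum of $\langle\phi_I,\phi_J\rangle X_J$ over the intervals $J$ of level $l$ equals $\Lambda(\phi_I)$ plus a standard normal error. These errors are independent across levels. Averaging shows that $\Lambda$ is tail-measurable. By Proposition 2, $\tau(\mathbf X)=\sigma(\Lambda)$ and conditional dependence vanishes.

The items of level at most $L$ contribute precision $L-j+1$ on $H_j\ominus H_{j-1}$. The posterior precision of $\Lambda$ on $H_L$ is therefore $L+2$ times the identity, and the log-density of these items is

$$\text{const}-\frac12\sum_Ix_I^2+\frac1{2(L+2)}\Big\|\sum_Ix_I\phi_I\Big\|^2 .$$

Its mixed derivatives are $\langle\phi_I,\phi_J\rangle/(L+2)\ge0$. So $\mathbf X$ is MTP2 and is not independent. The mixed derivative is zero for disjoint intervals.

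Suppose that $A$ is a nontrivial tail event and $(\mathbf X,\mathbf 1_A)$ is MTP2. Its probability given the items of level at most $L$ is a function $g$ of the statistics

$$M_J=\sum_{I\supseteq J}|I|^{-1/2}X_I,\qquad J\text{ of level }L.$$

As a Gaussian convolution, $g$ is analytic, and $0<g<1$. Differentiation in $x_J$ is a positive multiple of differentiation in $M_J$, so $g_J\ge0$ by Lemma 1. For $J\ne J'$, MTP2 given $A$ and given $A^c$ yields

$$g\,g_{JJ'}\ge g_Jg_{J'},\qquad-(1-g)\,g_{JJ'}\ge g_Jg_{J'}.$$

Multiply these by $1-g$ and $g$, respectively, and add. It follows that $g_Jg_{J'}=0$ identically. By analyticity, $g$ depends on a single statistic $M_{J(L)}$.

Now $\mathrm{Var}\,M_{J(L)}\ge2^L$. For fixed $I_0$ we have $\mathrm{Cov}(X_{I_0},X_I)=O(|I|^{1/2})$, and so $\mathrm{Cov}(X_{I_0},M_{J(L)})=O(L)$. By joint normality, the law of the standardized $M_{J(L)}$ together with any fixed finite set of items converges in total variation to the product of its marginals. But $g\to\mathbf 1_A$ in $L^1$ as $L\to\infty$. Hence $A$ is independent of every finite set of items, and thus of itself, a contradiction.

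By Theorem 1 all mastery events are therefore trivial. A tail-measurable $\Theta$ with $(\mathbf X,\Theta)$ MTP2 must be constant, and cannot make the items independent. □
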